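# Contributing on Call: How Far Optimal Contracts for Collaborative Machine Learning Can Be Improved

Claude

*Autonomous unpublished manuscript*

## Abstract

In collaborative machine learning (CML), a coordinator can pay for data with models. The optimal contract of Wang, Wu, Liu and Low (2025) lets a party's reward depend on the other parties' types but fixes its contribution in advance. We determine how much this restriction can lose against all contracts that meet the same participation, incentive and budget constraints. Suppose there are $N$ parties and the learning error decays as $m^{-\beta}$ in the amount of data $m$. Then an expected error of $\varepsilon$ can fall to order $\varepsilon^{1+\beta(1-1/N)}$, and never further. For general learning curves, the restriction can forfeit all attainable accuracy. If it is compensated by dividing all costs by any factor of at least 42, the worst-case loss is exactly $\Gamma(1+h)^N/\Gamma(3+h)$, where $h=1/(N-1)$. This loss rises from $1/6$ for two parties to $e^{-\gamma}/2\approx0.2807$, where $\gamma$ is Euler's constant.

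## 1 Introduction

Parties that cannot afford a good model separately may be able to train one together. Each would prefer that the others collect the data, and each knows its own collection cost better than the coordinator does. Karimireddy, Guo and Jordan (2022) address this conflict by tying the accuracy of a party's model to its contribution. Wang et al. (2025) formulate the optimal contracting problem for any finite distribution of private costs and reduce it to a convex program.

Their contract is a *menu*: each option consists of a fixed contribution and a random reward. They motivate this form by the revelation principle, but that principle also allows the contribution to depend on everyone's reports. Consider a consortium of hospitals in which some can label scans cheaply. An expensive hospital could agree to be *on call*, labeling nothing when a cheap hospital is present and a large batch otherwise. Its expected cost can stay the same, while its data now arrive when they are most useful.

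Bounding the gain from such contracts is harder with models than with money. Replacing each contribution by its conditional mean preserves expected costs. However, it changes the trained model, which is also the budget from which rewards are paid. The old rewards may become unaffordable, and the collaboration may unravel. Our contributions are as follows:

- We give a *conversion from arbitrary contracts to menus* that preserves incentives and controls the reward budget.
- We find the *largest possible improvement for power-law learning curves*, up to constants independent of the number of parties, the number of types and the prior.
- We find the *exact worst-case accuracy loss for general learning curves*, for every $N$, both without a cost subsidy and with any sufficiently large one.
- We construct *matching examples*. In two of them, a contract under private costs also beats the complete-information benchmark of Wang et al.

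## 2 Problem Setup

**Collaborative Machine Learning.** We use the model of Wang et al., normalized to the attainable range of accuracy. The accuracy function $a$ is continuous, strictly increasing and strictly concave, with $a(0)=0$ and $a(\infty)=1$. The valuation $v:[0,1]\to[0,1]$ is continuous, strictly increasing and concave, with $v(0)=0$ and $v(1)=1$. Both are differentiable in the interior of their domains. We write $V=v\circ a$ and call $\ell=1-a$ the *error*.

There are $N\ge2$ parties, whose private types $\theta_1,\dots,\theta_N\in\{1,\dots,I\}$ are drawn independently from a prior $p$. The per-unit costs are $c_1>\dots>c_I>0$. A party can train alone, so its reservation utility is
$$f_i=\max_{m\ge0}\,\{V(m)-c_im\}.$$

**Contracts.** A *contract* maps the reported types, possibly at random, to contributions $X_j\ge0$ and model rewards $r_j$. In every realization it must satisfy the budget constraint
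$$0\le r_j\le a(M),\qquad M=\sum_{j=1}^N X_j .$$
Its *first moments* are $x_i=\mathbb E[X_j\mid\theta_j=i]$ and $t_i=\mathbb E[v(r_j)\mid\theta_j=i]$. It is *feasible* if it satisfies individual rationality (IR) and incentive compatibility (IC):
$$t_i-c_ix_i\ge f_i,\qquad t_i-c_ix_i\ge t_k-c_ix_k\qquad\text{for all }i,k.$$
We take the first moments to be the same for all parties $j$. This loses nothing, since randomly relabeling the parties preserves the constraints and the law of $M$. Let $\varepsilon_{\rm all}$ be the infimum of $\mathbb E\,\ell(M)$ over feasible contracts. By the revelation principle (Myerson 1982), this covers equilibria of indirect mechanisms too.

**Menus.** A *menu* is a contract with $X_j=m_{\theta_j}$ for fixed numbers $m_i$. Let $\varepsilon_{\rm menu}$ be the infimum of the expected error over feasible menus. A list $(t_i,m_i)$ satisfying IR and IC comes from a menu if and only if
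$$t_i\le\bar t_i:=\mathbb E\,V(m_i+R)\quad\text{for all }i,\qquad R=\sum_{j=2}^Nm_{\theta_j}.\tag{1}$$
Necessity follows by taking expectations. Sufficiency follows from the proportional assignment of Wang et al., which gives type $i$ a model of value $(t_i/\bar t_i)V(M)$, with $0/0=0$. The *stand-alone menu*, which gives each type the contribution and model it would choose alone, is always feasible.

Wang et al. write a party's belief by conditioning on the presence of at least one party of its type. We use the Bayesian posterior, under which the other $N-1$ types are independent draws from $p$.

**The Contribution Ceiling.** Since $t_i\le1$, under either belief IR forces every menu to satisfy
$$m_i\le(1-f_i)/c_i.\tag{2}$$
The complete-information benchmark of Wang et al. observes all types and imposes IR in each realized profile. Its contributions therefore obey (2) as well. We denote its expected error by $\varepsilon_{\rm obs}$.

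## 3 From Contracts to Menus

Fix a feasible contract with first moments $(t_i,x_i)$, and put
$$S=\sum_{j=1}^Nx_{\theta_j},\qquad S'=\sum_{j=2}^Nx_{\theta_j}.$$
A menu with the same expected contributions would collect $S$. We first compare $S$ with $M$, and then ask what a menu can afford to collect. The proofs are in Appendix A.

### 3.1 Averaging the contributions

**General Curves.** Let $U_1,\dots,U_N$ be independent and uniform on $[0,1]$. Define
$$D_N=\sum_{j=1}^NU_j^{N-1},\qquad\tau_N=\mathbb E(1-D_N)^+ .$$
Lemma 1 in Appendix A shows that $\tau_N=\Gamma(1+h)^N/\Gamma(3+h)$ with $h=1/(N-1)$, and that $\tau_N$ increases from $1/6$ to $e^{-\gamma}/2$.

**Proposition 1.** *Let $\phi$ be bounded, continuous, concave and nondecreasing on $[0,\infty)$, with $\phi(0)=0$. Then*
$$\mathbb E\phi(S)\ge\mathbb E\phi(M)-\tau_N\,\phi(\infty),\qquad\mathbb E\phi(S')\ge\tfrac12\,\mathbb E\phi(M).$$

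The worst case for the first inequality assigns all the work to the cheapest party present. A party at quantile $u$ is then called with probability $u^{N-1}$, which explains $D_N$.

**Power-Law Curves.** We say that $\ell$ has *exponent* $\beta>0$ if, whenever $\beta_1<\beta<\beta_2$, there is a constant $K$ such that
$$K^{-1}s^{-\beta_2}\le\frac{\ell(sm)}{\ell(m)}\le Ks^{-\beta_1}\qquad\text{for all }s,m\ge1.\tag{3}$$
This covers every tail of order $m^{-\beta}(\log m)^k$. In particular, the tail $\sqrt{\log m/m}$ of the generalization bound used by Wang et al. has exponent $1/2$. Define the increasing function
$$\Phi_N(\varepsilon)=\varepsilon\,\ell(\varepsilon^{-\rho}),\qquad\rho=1-1/N .$$

**Proposition 2.** *If $\ell$ has exponent $\beta$, then $\mathbb E\,\ell(M)\ge\Phi_N(\mathbb E\,\ell(S))/C$, where $C$ depends only on $a$.*

For intuition, take a bad event of probability $\varepsilon$ in which all $N$ parties are expensive. An expensive party assigns it probability $\varepsilon^{\rho}$. Concentrating its work there multiplies its contribution by $\varepsilon^{-\rho}$. The proposition says that no rearrangement does substantially better.

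### 3.2 Restoring the budget constraint

The next result allows a *subsidy*, which divides every cost by $\lambda\ge1$. Reservation utilities are recomputed at the reduced costs. The case $\lambda=1$ means no subsidy.

**Proposition 3.** *Let $\lambda\ge1$, $0<\eta<1$ and $z\ge0$, with $s:=\lambda\eta\le1$. There is a list $(t_i',m_i)$ satisfying IR and IC at costs $c/\lambda$ such that:*

*(a) $m_i\ge\min\{sx_i,z\}$ for all $i$;*

*(b) $\ell(sx_i)\ge(1-\eta)\,\ell(m_i)$ for all $i$;*

*(c) the list comes from a feasible menu whenever $R=\sum_{j\ge2}m_{\theta_j}$ satisfies*
$$\mathbb E\,\ell(m+R)\le(1-\eta)\,\ell(m)\qquad\text{for all }m\in[0,z].\tag{4}$$

The construction mixes the original reward schedule, with weight $\eta$, into the stand-alone schedule $V$, and stops raising the mixed reward at $z$. Condition (4) says that these rewards are affordable if the others' data remove an $\eta$ fraction of a party's error.

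## 4 Contracting with Contingent Contributions

**Power-Law Curves.** The first theorem compares menus with all contracts at identical costs.

**Theorem 1.** *Suppose $\ell$ has exponent $\beta>0$.*

*(a) There is a constant $C$, depending only on $a$, such that for all $v,N,I,p,c$,*
$$\varepsilon_{\rm all}\ge\Phi_N(\varepsilon_{\rm menu})/C .$$

*(b) For every $v$ there are $C,\delta_0>0$, depending only on $a$ and $v$, with the following property. For every $N\ge2$ and $0<\delta\le\delta_0$, some two-type instance satisfies*
$$\delta/C\le\varepsilon_{\rm menu}\le2\delta,\qquad\varepsilon_{\rm obs}\ge\delta/C,\qquad\varepsilon_{\rm all}\le C\,\Phi_N(\varepsilon_{\rm menu}).$$

When $\ell(m)\asymp m^{-\beta}$, we have $\Phi_N(\varepsilon)\asymp\varepsilon^{1+\beta(1-1/N)}$. At the usual statistical rate $\beta=1/2$, the optimal menu's error $\varepsilon$ can thus improve to $\varepsilon^{5/4}$ with two parties, and to nearly $\varepsilon^{3/2}$ with many.

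**General Curves.** A menu can fail because it cannot afford its rewards, or because it collects data in the wrong realizations. A subsidy separates these two effects. Define
$$G_N(\lambda)=\sup_{a,v,I,p,c}\big[\varepsilon_{\rm menu}(c/\lambda)-\varepsilon_{\rm all}(c)\big].$$
This is the most accuracy that a subsidized menu can lose against an unsubsidized contract.

**Theorem 2.** *For every $N\ge2$, we have $G_N(1)=1$ and $G_N(\lambda)\ge\tau_N$ for all $\lambda\ge1$. If $\lambda\ge7/\tau_N$, and in particular if $\lambda\ge42$, then*
$$G_N(\lambda)=\tau_N=\frac{\Gamma\!\left(1+\frac1{N-1}\right)^N}{\Gamma\!\left(3+\frac1{N-1}\right)} .$$

In words, a constant subsidy brings the worst-case loss below 28.1% of the attainable accuracy. No further subsidy reduces that worst case.

## 5 Examples

The following constructions prove Theorem 1(b) and the lower bounds in Theorem 2. Two of them use
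$$a_q(m)=\frac{m}{(1+m^q)^{1/q}},\qquad q\ge1 .$$
Its derivative $(1+m^q)^{-1-1/q}$ is positive and strictly decreasing. Moreover, $a_q(m)\le\min\{m,1\}$, and $a_q(1)\to1$ as $q\to\infty$.

### 5.1 Two-type Case

**Keeping expensive parties on call reduces the error polynomially.** Fix $a$ and $v$ as in Theorem 1. Let $d=V(1)-V(1/2)$ and $\delta\le\delta_0:=d^2$. Set $p_1=\delta^{1/N}$ and $c_1=N$. Alone, type 1 collects at most $1/N$, so $f_1\le V(1/2)$. Hence
$$x_1:=\frac{V(1)-f_1}{N}\ge\frac dN .$$
Set $c_2=V'(B)$, so that $f_2=V(B)-c_2B$. As $B\to\infty$, we have $c_2\to0$ and $f_2\to1$. We can therefore choose $B\ge1$ with $c_2<c_1$, $f_2\ge V(1)$ and $\ell(B)\le\Phi_N(\delta)$. The contract is as follows.

- A party reporting type 2 contributes $B$ and receives accuracy $a(B)$.
- A party reporting type 1 receives accuracy $a(1)$. It contributes $x_1\delta^{-\rho}$ if everyone reports type 1, and nothing otherwise.

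If someone reports type 2, then $M\ge B$. Otherwise $M\ge d\delta^{-\rho}\ge1$. So the budget constraint always holds. Since $p_1^{N-1}=\delta^\rho$, the first moments are $(V(1),x_1)$ and $(V(B),B)$, and both IR constraints bind. IC holds because $V(B)-c_1B\le f_1$ and $V(1)-c_2x_1\le f_2$. By (3),
$$\varepsilon_{\rm all}\le\delta\,\ell(d\delta^{-\rho})+\ell(B)\le C\,\Phi_N(\delta).$$

With probability $\delta$, all parties have type 1. On that event, (2) limits both a menu and the complete-information benchmark to one unit of data. Thus $\varepsilon_{\rm menu},\varepsilon_{\rm obs}\ge\delta\,\ell(1)$. The stand-alone menu has error at most $\delta+\ell(B)\le2\delta$. Finally, (3) gives $\Phi_N(\delta)\le C\,\Phi_N(\delta\ell(1))\le C\,\Phi_N(\varepsilon_{\rm menu})$. This proves Theorem 1(b).

For instance, take $a(m)=m/(1+m)$, linear $v$, ten parties and equally likely types. The contract collects 256 units when all parties are expensive, whereas a menu collects at most one. For sufficiently small $c_2$, every menu has more than 128 times the contract's expected error.

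**A menu can fail completely.** Take $a=a_q$, linear $v$, $p=(\xi,1-\xi)$ with $0<\xi<1$, and $c_2=Na(1)$. For large enough $q$ and $c_1\ge N$, we have $c_2>1$ and
$$\kappa:=(N-1)\sum_i\frac{p_i}{c_i-1}<1,$$
because this expression tends to $1-\xi$. Both reservation utilities are zero.

For a feasible menu, let $\mu=\sum_ip_im_i$. IR and (1) give $c_im_i\le t_i\le m_i+(N-1)\mu$. Therefore $\mu\le\kappa\mu$, which forces $\mu=0$.

Now let each party contribute $1/N$ and receive $a(1)$ if all report type 2. Otherwise, nothing is collected or awarded. Truthful utilities are zero and no misreport is profitable, so this contract is feasible. Its expected accuracy $(1-\xi)^Na_q(1)$ can be arbitrarily close to 1. Hence $G_N(1)=1$.

### 5.2 Multi-type Case

**No subsidy removes the last $\tau_N$.** Fix $\lambda\ge1$. Take $a=a_q$, the valuation $v(y)=(1-e^{-ky})/(1-e^{-k})$, and $I$ equally likely types with
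$$x_i=I\int_{(i-1)/I}^{i/I}u^{N-1}\,du,\qquad c_i=V'(x_i).$$
The parties reporting the lowest cost split one unit of data collection equally. A party reporting type $i$ receives accuracy $a(x_i)\le a(1)$.

The cheapest type present is $i$ with probability $(i/I)^N-((i-1)/I)^N=Nx_i/I$. By symmetry, the expected contribution of a type-$i$ party is therefore $x_i$. The first moments are those of the stand-alone menu, so the contract is feasible. Its error is $1-a_q(1)$.

At cost $c_i/\lambda$, the reservation utility is at least $V(x_i)-c_ix_i/\lambda$. Since $(1-v)/v'\le1/k$, the ceiling (2) gives
$$m_i\le x_i+\lambda\,\frac{1-V(x_i)}{V'(x_i)}\le x_i+\frac{\lambda}{k\,a'(x_i)} .$$
As $\ell(m)\ge(1-m)^+$, it follows that
$$\liminf_{k\to\infty}\varepsilon_{\rm menu}(c/\lambda)\ge\mathbb E(1-S)^+ .$$
The same bound holds for $\varepsilon_{\rm obs}(c/\lambda)$. Coupling $\theta_j=\lceil IU_j\rceil$ gives $|S-D_N|\le N(N-1)/I$. Letting $I,q\to\infty$ proves $G_N(\lambda)\ge\tau_N$.

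## 6 Conclusion

Fixing contributions in advance is a substantive restriction when parties are paid with models. Removing it can improve the error from $\varepsilon$ to order $\varepsilon^{1+\beta(1-1/N)}$, and no feasible contract does better. For general learning curves, the part of the worst-case loss that subsidies cannot repair is exactly $\tau_N$. Appendix B discusses related work and the remaining questions.

## Appendix A: Theoretical Proofs

### A.1 Averaging the Contributions

**Lemma 1 (The constant).** *With $h=1/(N-1)$,*
$$\tau_N=\mathbb E(D_N-1)^+=\frac{\Gamma(1+h)^N}{\Gamma(3+h)} .$$
*The sequence $\tau_N$ is increasing, with $\tau_2=1/6$ and limit $e^{-\gamma}/2$.*

*Proof.* The first equality holds because $\mathbb ED_N=1$. Each $U_j^{N-1}$ has density $hy^{h-1}$ on $(0,1)$, and $Nh=1+h$. Dirichlet's integral gives
$$\Pr(D_N\le y)=\frac{\Gamma(1+h)^N}{\Gamma(2+h)}\,y^{1+h}\qquad(0\le y\le1).$$
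Integrating over $[0,1]$ yields the formula. Writing $\psi=\Gamma'/\Gamma$, it becomes
$$\ln\tau_N=\int_0^1\psi(1+hu)\,du-\ln(1+h)-\ln(2+h).$$
On $[1,2]$ we have $\psi'\le\pi^2/6$. So the derivative in $h\in[0,1]$ is at most $\pi^2/12-5/6<0$. The limit follows from $\psi(1)=-\gamma$. ∎

**Proof of Proposition 1.** We can write $\phi(m)=\int\min\{m/y,1\}\,d\nu(y)$, where the measure $d\nu(y)=-y\,d\phi'(y)$ on $(0,\infty)$ has mass $\phi(\infty)$. The argument below uses no incentive constraints. By linearity and scaling, it therefore suffices to treat $\phi(m)=\min\{m,1\}$.

Replacing $X_j$ by $X_j/\max\{M,1\}$ preserves $\phi(M)$ and does not increase any $x_i$. So assume $M\le1$, and put $\mu=\mathbb EM=\mathbb ES$.

*Claim: $\mathbb E(x_{\theta_1}-y)^+\le\mathbb E(U_1^{N-1}-y)^+$ for every real $y$.*

Let $A=\{i:x_i>y\}$ and $\sigma=\Pr(\theta_1\in A)$. Parties with types in $A$ contribute at most 1 in total, and contribute nothing when none is present. This gives Border's inequality,
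$$N\,\mathbb E[x_{\theta_1}\mathbf 1\{\theta_1\in A\}]\le1-(1-\sigma)^N .$$
The claim follows from
$$\mathbb E(x_{\theta_1}-y)^+\le\int_{1-\sigma}^1(u^{N-1}-y)\,du\le\mathbb E(U_1^{N-1}-y)^+ .$$

Take the $U_j$ independent of the types. Replace the summands of $S$ by the $U_j^{N-1}$ one at a time, applying the claim conditionally on the other summands. We obtain $\mathbb E(S-1)^+\le\mathbb E(D_N-1)^+=\tau_N$. Hence $\mathbb E\min\{S,1\}\ge\mu-\tau_N$.

For the second inequality, every $x_i$ lies in $[0,1]$, so $\min\{S',1\}\ge1-\prod_{j\ge2}(1-x_{\theta_j})$. Independence and concavity in $\mu$ give
$$\mathbb E\min\{S',1\}\ge1-\Big(1-\frac\mu N\Big)^{N-1}\ge\mu\Big[1-\Big(1-\frac1N\Big)^{N-1}\Big]\ge\frac\mu2 .\qquad∎$$

We next record a consequence of (3). For each $s\ge1$ there is a constant $C_s$, independent of $N$, such that
$$\ell(m)\le C_s\,\ell(sm)\quad(m\ge0),\qquad\Phi_N(s\varepsilon)\le sC_s\,\Phi_N(\varepsilon)\quad(\varepsilon>0).\tag{5}$$
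The first inequality follows from (3) when $m\ge1$, and from $\ell(sm)\ge\ell(s)$ when $m\le1$. The second follows from the first because $\rho\le1$.

**Proof of Proposition 2.** Choose $\alpha$ with $2\beta/(2+\beta)<\alpha<\min\{\beta,2\}$. Then $\beta_2:=\alpha/(1-\alpha/2)>\beta$. Define
$$L(y)=\mathbb E\,e^{-S/y},\qquad H=\max_{y\ge1}\,y^{-\alpha}L(y)\in(0,1].$$
The maximum exists because the function is positive, continuous and vanishes at infinity.

*Claim 1: $\mathbb E\,\ell(S)\le CH$.*

For $y\ge1$, Markov's inequality gives $\Pr(S\le y)\le eL(y)\le eHy^\alpha$. Therefore
$$\mathbb E\,\ell(S)\le eH\Big(1+\sum_{k\ge1}2^{k\alpha}\ell(2^{k-1})\Big).$$
The series converges by (3), since $\alpha<\beta$.

*Claim 2: $\mathbb E\,\ell(M)\ge\Phi_N(H)/C$.*

Let $y$ attain the maximum. Put $w_i=e^{-x_i/y}$, $W=\prod_jw_{\theta_j}$ and $L=\mathbb EW=Hy^\alpha$. The right derivative of the maximized function is nonpositive at $y$. Since $L'(y)=\mathbb E[SW]/y^2$, this means
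$$\mathbb E[SW]\le\alpha yL .$$
By independence, $\mathbb E[SW]=N\,\mathbb E[x_{\theta_1}w_{\theta_1}]\,L^\rho$. Because $X_j\ge0$ and $W\le w_{\theta_j}$, we get
$$\mathbb E[MW]\le N\,\mathbb E[x_{\theta_1}w_{\theta_1}]\le\alpha yL^{1-\rho}.$$
Now apply Jensen's inequality to the convex function $\ell$ under the probability density $W/L$:
$$\mathbb E\,\ell(M)\ge\mathbb E[W\ell(M)]\ge L\,\ell(\alpha yL^{-\rho})\ge Hy^\alpha\,\ell\big(2y^{1-\alpha/2}H^{-\rho}\big).$$
The last step uses $\alpha\le2$ and $\rho\ge1/2$. By (3) and the choice of $\beta_2$, the right side is at least $K^{-1}2^{-\beta_2}H\,\ell(H^{-\rho})$.

The two claims and (5) prove the proposition. ∎

### A.2 Restoring the Budget Constraint

**Proof of Proposition 3.** Put $u_i=t_i-c_ix_i$ and
$$T_0(m)=\min\Big\{1,\ \min_k\,(u_k+c_km)\Big\}.$$
This function is concave and nondecreasing. IR gives $T_0\ge V$. IC and $t_i\le1$ give $T_0(x_i)=t_i$. Thus the concave function $T_0(m)-c_im$ attains its maximum $u_i$ at $x_i$, and it is nondecreasing on $[0,x_i]$. Define
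$$T_1(m)=(1-\eta)V(m)+\eta\,T_0(m/s),\qquad T(m)=\max\big\{V(m),\,T_1(\min\{m,z\})\big\}.$$
Since $s\le1$,
$$V\le T\le T_1\le(1-\eta)V+\eta,\qquad T=T_1\ \text{on }[0,z].$$

Let $m_i$ maximize $T(m)-c_im/\lambda$ over $m\ge0$, and put $t_i'=T(m_i)$. A maximizer exists because $T$ is continuous and bounded. IC holds since all types choose from the same schedule. IR holds since $T\ge V$. We will use the identity
$$T_1(m)-\frac{c_im}\lambda=(1-\eta)V(m)+\eta\Big[T_0(m/s)-\frac{c_im}s\Big].\tag{6}$$

*Part (a).* Expression (6) is strictly increasing on $[0,sx_i]$, and it equals the party's payoff on $[0,z]$. So no maximizer lies below $\min\{sx_i,z\}$.

*Part (b).* Optimality of $m_i$ and (6) give
$$V(sx_i)-\eta c_ix_i\le T(m_i)-c_im_i/\lambda\le(1-\eta)V(m_i)+\eta u_i .$$
Using $u_i+c_ix_i=t_i\le v(1)$ and concavity of $v$, we obtain
$$V(sx_i)\le(1-\eta)V(m_i)+\eta\,v(1)\le v\big((1-\eta)a(m_i)+\eta\big).$$
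Hence $a(sx_i)\le(1-\eta)a(m_i)+\eta$, which is (b).

*Part (c).* On $[a(m),1]$, the function $v$ lies above its chord. Thus
$$V(m+R)\ge V(m)+\Big(1-\frac{\ell(m+R)}{\ell(m)}\Big)\big(1-V(m)\big).$$
For $m\le z$, condition (4) gives $\mathbb EV(m+R)\ge(1-\eta)V(m)+\eta\ge T(m)$. For $m>z$,
$$\mathbb EV(m+R)\ge\max\{V(m),\,\mathbb EV(z+R)\}\ge T(m).$$
Taking $m=m_i$ verifies (1). ∎

### A.3 Contracting with Contingent Contributions

**Proof of Theorem 1.** Part (b) was proved in Section 5.1. For part (a), fix any feasible contract. By Proposition 2 and (5), it suffices to show
$$\varepsilon_{\rm menu}\le C\,\mathbb E\,\ell(S).\tag{7}$$

By (3), there is $K_0\ge1$ such that $\ell(K_0m)\le\ell(m)/2$ for all $m\ge1$. Let $\eta=1/(4K_0)$, let $w$ be a median of $S'$, and put $z=\eta w$.

The variable $x_{\theta_1}$ is independent of $S'$ and has the same law as $x_{\theta_2}\le S'$. Hence $\Pr(S\le2w)\ge1/4$, and so $\ell(2w)\le4\,\mathbb E\,\ell(S)$. By (5),
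$$\ell(z)\le C\,\mathbb E\,\ell(S).\tag{8}$$
If $z<1$, then $\varepsilon_{\rm menu}\le1\le\ell(z)/\ell(1)$, and (7) follows.

Suppose $z\ge1$, and apply Proposition 3 with $\lambda=1$. Its part (a) gives $R\ge\min\{\eta S',z\}$, so $\Pr(R\ge z)\ge1/2$. For $m\le z$, we have $\ell(m+K_0z)\le\ell(z)/2\le\ell(m)/2$. Convexity then gives
$$\ell(m+z)\le\Big(1-\frac1{K_0}\Big)\ell(m)+\frac{\ell(m+K_0z)}{K_0}\le(1-2\eta)\,\ell(m).$$
Thus (4) holds and the menu is feasible. It collects at least $\min\{\eta S,z\}$, so its expected error is at most $\mathbb E\,\ell(\eta S)+\ell(z)$. Now (5) and (8) give (7). ∎

**Proof of Theorem 2.** The lower bounds were proved in Section 5, and $G_N\le1$ always holds. Write $\tau=\tau_N$, let $\lambda\ge7/\tau$, and put $\eta=1/\lambda$. Then $s=1$ in Proposition 3.

Fix a feasible contract at costs $c$. We construct a feasible menu at costs $c/\lambda$ whose expected accuracy is at least $\mathbb Ea(M)-\tau$. If $\mathbb Ea(M)\le\tau$, the stand-alone menu suffices. Otherwise define
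$$g(m)=\mathbb E\Big(1-\frac{\ell(M)}{\ell(m)}\Big)^+ .$$
This function is continuous and nonincreasing, with $g(0)=\mathbb Ea(M)>\tau$ and $g(\infty)=0$. Choose $b$ and $b'>b$ such that
$$g(b)=\tau,\qquad\ell(b')=(1-3\eta)\,\ell(b).$$
Since $\tau\ge7\eta$,
$$\ell(b')g(b')=\mathbb E\big(\ell(b')-\ell(M)\big)^+\ge(\tau-3\eta)\,\ell(b)\ge4\eta\,\ell(b').$$
Therefore $g\ge4\eta$ on $[0,b']$. Let $\sigma=\Pr(x_{\theta_1}>b')$.

*Claim 1: If $\sigma\le1/N$, the list of Proposition 3 with $z=b'$ satisfies (4).*

Fix $m\le b'$ and put $\phi(y)=\ell(m)-\ell(m+y)$. Then $\mathbb E\phi(M)\ge\ell(m)g(m)\ge4\eta\,\ell(m)$. By Proposition 1,
$$\mathbb E\phi(S')\ge2\eta\,\ell(m).$$
Pass from $S'$ to $R$ by replacing one summand $x_i$ by $m_i$ at a time. A replacement lowers $\phi$ only if $m_i<x_i$. In that case, Proposition 3(a) gives $x_i>m_i\ge b'$. By convexity of $\ell$ and Proposition 3(b), the decrease is at most
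$$\ell(m_i)-\ell(x_i)\le\eta\,\ell(m_i)\le\eta\,\ell(m).$$
The expected number of such replacements is at most $(N-1)\sigma\le1$. Hence $\mathbb E\phi(R)\ge\eta\,\ell(m)$, which is (4).

*Claim 2: If $\sigma>1/N$, the list of Proposition 3 with $z=b$ satisfies (4).*

With probability at least $1-(1-1/N)^{N-1}\ge1/2$, some party $j\ge2$ has a type $i$ with $x_i>b'$. For such a type, $m_i\ge b$, and Proposition 3(b) gives
$$\ell(m_i)\le\ell(x_i)+\eta\,\ell(m_i)\le(1-2\eta)\,\ell(b).$$
On this event, $\ell(m+R)\le(1-2\eta)\ell(m)$ for every $m\le b$. Outside it, $\ell(m+R)\le\ell(m)$. Averaging gives (4).

In both cases we have a feasible menu with $m_i\ge\min\{x_i,b\}$ for all $i$. It collects at least $\min\{S,b\}$. Apply Proposition 1 to $\phi(y)=a(\min\{y,b\})$. The menu's expected accuracy is at least
$$\mathbb E\,a(\min\{M,b\})-\tau a(b)=\mathbb Ea(M)-\ell(b)g(b)-\tau a(b)=\mathbb Ea(M)-\tau .\qquad∎$$

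## Appendix B: Supplementary Sections

### B.1 Related Work

The closest work is Wang et al. (2025), from which we take the model, the first-moment viewpoint and proportional assignment. They optimize over menus and evaluate the cost of private information numerically. Karimireddy, Guo and Jordan (2022) maximize data collection under known costs and also treat two private cost levels. Hakim, Papadimitriou and Yannakakis (2026) study a reciprocal exchange in which collection levels depend on the other parties' reports, and prove truthfulness and Pareto optimality for it. We know of no earlier bound, in either direction, on the gap between the optimal menu and the optimal Bayesian contract with model rewards.

Several of our tools come from auction theory and public economics. Eső and Futó (1999) insure a risk-averse seller by rearranging payments while preserving their conditional means, and the examples for Theorem 1(b) and Section 5.2 use the same idea. Data contributions cannot be negative, so full insurance is generally unavailable here. Propositions 1 and 2 measure how much remains possible. The second example of Section 5.1 is a provision-point contract in the spirit of Bagnoli and Lipman (1989). The claim inside Proposition 1 is the necessary condition of Border (1991), in the dominance form of Hart and Reny (2015). Representing first moments by the schedule $T_0$ is the standard taxation principle.

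With monetary rewards, the correlation gap (Agrawal et al. 2010; Yan 2011) gives constant-factor guarantees for posted prices. An example is the $1-1/e$ guarantee of Balkanski and Hartline (2016) under an expected budget. That argument would give $1/e$ in place of $\tau_N$ in Proposition 1. It also treats the budget as fixed. The identity $G_N(1)=1$ shows that such guarantees fail when the budget is the trained model, which is why Proposition 3 is needed.

### B.2 Limitations and Future Work

> **TL;DR**
>
> **Q:** What do the improvements require, and what remains open?
>
> **A:** They are worst-case results, and parties must honor the contract when called. The exact loss under small subsidies remains open.

**Commitment.** As in Wang et al., participation is decided before the other types are known. A party on call may regret signing afterwards. Large calls are also necessary for the gain in Theorem 1. If $X_j\le\Lambda x_{\theta_j}$ always holds, then $M\le\Lambda S$. By (5) and (7), a menu then matches the contract's error up to a factor depending only on $a$ and $\Lambda$.

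**Scope of the examples.** The examples for Theorem 1(b) and Section 5.2 use widely dispersed costs. The former works for every valuation, including the linear one, whereas the latter uses a strongly concave valuation. All results assume a concave accuracy function, so they exclude curves with an initial flat segment.

**Small subsidies.** For $1<\lambda<7/\tau_N$, we have shown only that $\tau_N\le G_N(\lambda)\le1$. We have not optimized the threshold $7/\tau_N$.
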